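\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\cD}{\mathcal D}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Arbitrarily wide ReLU networks can forget everything\\ that gradient descent learned in the kernel regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the neural tangent kernel separates the data with a constant margin, then gradient descent on a wide two-layer ReLU network reaches test error $\widetilde O(1/n)$ from $n$ examples in any dimension $d$, provided it is stopped near initialization. This work shows that further training can erase that success. With noiseless labels, a constant step size, and every sufficiently large width, the test error can rise from $\widetilde O(1/n)$ to nearly $1$ and stay there, while the training error remains zero. The effect needs no adversarial construction: on every nondegenerate radial problem with $1\ll n\ll d$, such as two concentric spheres, the network first learns the target and then gives almost all test points the same label. We also prove a matching upper bound, so that under a constant margin the worst-case test error after long training is $\widetilde\Theta(\min\{1,d/n\})$. Both directions rest on a descent lemma for the ReLU, which shows that discrete gradient descent preserves its normalized margin.
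\end{abstract}

\section{Introduction}

Overparameterized classifiers are often trained long after they fit their data, and theory describes the two ends of such a run. At first, a wide network behaves like its neural tangent kernel (NTK) \citep{jacot}. Much later, the weights of a homogeneous network diverge along a direction that is stationary for a margin maximization problem \citep{lyuli}. The first stage comes with strong guarantees: \citet{jt} showed that if the NTK separates the data with margin $\gamma$, then gradient descent finds a network with small test error, using a sample size and a width that do not depend on the dimension. They left open what is learned once the weights leave the neighborhood of their initialization.

There are reasons to expect that the second stage at least keeps what the first achieved. Linear predictors do not overfit separable data however long they are trained \citep{shamir}, and maximum-margin networks can need far fewer examples than their NTK \citep{wei}.

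\paragraph{Our contributions.}
We show that this expectation fails, and we determine how much can be lost. The network, initialization, loss, algorithm and margin assumption are exactly those of \citet{jt}. For constant $\gamma$, error $\epsilon$ takes $\widetilde O(1/\epsilon)$ examples with early stopping, and $\widetilde\Theta(d/\epsilon)$ examples in the worst case without it.
\begin{description}
\item[Section~\ref{sec:erm}] follows gradient descent on the training set for all time. At a width that does not depend on the target risk, the risk tends to zero, the normalized margin stays above $\Omega(\gamma^4/\sqrt{\min\{n,d\}})$, and every limiting direction is stationary (cf.\ Theorem~\ref{thm:erm}).

\item[Section~\ref{sec:gen}] bounds the test error. It is $\widetilde O(1/n)$ at the end of the kernel phase and $\widetilde O(d/n)$ at all later times (cf.\ Theorem~\ref{thm:gen}).

\item[Section~\ref{sec:forget}] contains the main results. Radial concepts are learned and then forgotten when $n\ll d$ (cf.\ Theorem~\ref{thm:radial}). On a two-cluster distribution the test error climbs to nearly $1$, after $\exp(O(\sqrt m))$ steps at width $m$ (cf.\ Theorem~\ref{thm:cluster}). The same example shows that the rate $d/n$ is tight.

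\item[Section~\ref{sec:sep}] verifies that these distributions have a constant NTK margin.

\item[Section~\ref{sec:open}] lists what remains open.
\end{description}

\subsection{Related work}

The guarantees of \citet{jt} have been extended to deep networks \citep{chen}, to optimal statistical rates \citep{lilei}, and to smaller widths under a modified initialization \citep{munteanu}. All of these keep the iterates in the kernel regime.

For the late stage, \citet{lyuli} proved that a smoothed normalized margin is monotone and that limiting directions are KKT points; see also \citet{jtdir} and \citet{chizat}. Their analysis of discrete gradient descent needs smooth activations. \citet{schechtman} allow the ReLU and a constant step size, but assume that the normalized margin stays positive. Section~\ref{sec:erm} uses the potential of \citet{lyuli} and proves that property for two-layer networks. The plan of passing from a kernel-phase estimate to margin monotonicity appears, for gradient flow, in \citet{telgarsky}; Remark~\ref{rem:tel} discusses the dimension-free bound stated there.

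Leaving the kernel regime is usually studied as a source of improvement \citep{moroshko,kumar}. The closest result in the other direction is the ``misgrokking'' example of \citet{lyugrok}, for diagonal linear networks with weight decay. \citet{petrini} argue through asymptotic analysis and experiments that feature learning can have worse learning curves than lazy training, and \citet{prakash} observe a late collapse of test accuracy empirically. Two known phenomena underlie our examples: radial functions are expensive for shallow networks in high dimension \citep{ongie}, and stationary leaky ReLU networks on nearly orthogonal data have linear decision boundaries \citep{frei}.

\subsection{Notation}

The sample $(x_i,y_i)_{i=1}^n$, with $n\ge2$, is drawn i.i.d.\ from a distribution $\cD$ over unit vectors in $\R^d$ and labels in $\{\pm1\}$. With $\sigma(u)=\max\{u,0\}$ and $\ell(u)=\ln(1+e^{-u})$, put
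\[
f(x;W)=\frac1{\sqrt m}\sum_{s=1}^m a_s\sigma(\ip{w_s}{x}),\qquad
f_i(W)=f(x_i;W),\qquad
\hR(W)=\frac1n\sum_{i=1}^n\ell(y_if_i(W)).
\]
The signs $a_s$ are uniform and stay fixed, and the rows $w_{s,0}$ of $W_0$ are $\mathcal N(0,I_d)$, all independently. Gradient descent is $W_{t+1}=W_t-\eta\nabla\hR(W_t)$, with any $\eta\in(0,1]$ and the convention $\sigma'(u)=\one[u>0]$. The test error is $\err(W)=P_\cD(yf(x;W)\le0)$. We often use
\begin{equation}\label{eq:basic}
|f(x;W)-f(x';W')|\le\|Wx-W'x'\|_2,\qquad
\|\nabla f_i(W)\|_F\le1,\qquad
\ip{\nabla f_i(W)}{W}=f_i(W).
\end{equation}
Throughout, $\delta\in(0,1/20]$, and $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

\section{Empirical risk minimization}\label{sec:erm}

Here the training set is fixed. We state the margin assumption and the result, and then outline the proof. Details are in Appendix~\ref{app:erm}.

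\begin{assumption}[\citealp{jt}]\label{as:sep}
There are $\gamma>0$ and $\bar v:\R^d\to\R^d$ with $\|\bar v(w)\|_2\le1$ for all $w$, such that almost every $(x,y)\sim\cD$ satisfies
\[
y\,\E_{w\sim\mathcal N(0,I_d)}\big[\ip{\bar v(w)}{x}\one[\ip wx>0]\big]\ge\gamma .
\]
\end{assumption}

We mark the end of the kernel phase by the step
\[
t_0:=\min\{t:\hR(W_t)\le e^{-\omega}\},\qquad\text{where}\quad\omega:=\gamma^4\sqrt m/512 .
\]
Given a subspace $S\subseteq\R^d$, let $W^\circ$ be obtained by projecting each row of $W_0$ onto $S^\perp$. Define a norm and a smoothed margin by
\[
\rho(W):=\|W-W^\circ\|_F,\qquad
\nu(W):=\ln\frac1{\hR(W)}-B,\qquad
B:=\max_i\|W^\circ x_i\|_2+\ln n+3,
\]
and write $\nu_t=\nu(W_t)$ and $U_t=(W_t-W^\circ)/\nu_t$. Call a matrix $U$ \emph{stationary} if $y_if_i(U)\ge1$ for all $i$ and its rows have the form
\begin{equation}\label{eq:kkt}
u_s=a_s\sum_i\beta_{si}y_ix_i,\qquad
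\beta_{si}\ge0,\qquad
\beta_{si}>0\ \text{ only if }\ \ip{u_s}{x_i}\ge0\text{ and }y_if_i(U)=1 .
\end{equation}

\begin{theorem}\label{thm:erm}
Suppose Assumption~\ref{as:sep} holds. Let $S$ be a subspace of dimension at most $k$, chosen independently of the initialization, that is within distance $\gamma^4/8192$ of every $x_i$. If
\begin{equation}\label{eq:width}
\sqrt m\ge C\gamma^{-12}\big(k+\ln(n/\delta)\big),
\end{equation}
then with probability $1-4\delta$, we have $t_0<\infty$ and $B\le\omega/3$, and the following hold.
\begin{enumerate}
\item[(a)] For all $t\ge t_0$,
\[
\min_iy_if_i(W_t)\ge\nu_t\ge\frac\omega3,\qquad
\min_iy_if_i(U_t)\ge1,\qquad
\|U_t\|_F\le R:=\frac{4608\sqrt k}{\gamma^4}.
\]
\item[(b)] For every $\Lambda\ge\sqrt m$, we have $\nu_t\ge\Lambda$ for all $t\ge e^{4\Lambda}/\eta$. In particular $\hR(W_t)\to0$.
\item[(c)] Every limit point of $(U_t)$ is stationary.
\end{enumerate}
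\end{theorem}

The span of the inputs is always a valid choice of $S$, with $k=\min\{n,d\}$. The bound on $\|U_t\|_F$ will be used in both directions: it guarantees generalization when $n\gg d$, and it forces forgetting on our examples when $n\ll d$.

\subsection{Properties at the end of the kernel phase}

We start from the following result, applied with $\epsilon=e^{-\omega}$.

\begin{lemma}[{\citealp[Theorem 2.2]{jt}}]\label{lem:jt}
Suppose Assumption~\ref{as:sep} holds. Let $\epsilon\in(0,1)$ and $\lambda=4\big(\sqrt{2\ln(4n/\delta)}+\ln(4/\epsilon)\big)/\gamma$, and let $m\ge4096\lambda^2/\gamma^6$. With probability $1-3\delta$, the iterates with $t<\lceil2\lambda^2/(\eta\epsilon)\rceil$ have average risk at most $\epsilon$, and they all satisfy $\max_s\|w_{s,t}-w_{s,0}\|_2\le4\lambda/(\gamma\sqrt m)$.
\end{lemma}

For constant $\gamma$, this gives $\nu=\Omega(\sqrt m)$ and $\rho=O(\sqrt{mk})$ at step $t_0$. It remains to show that the ratio $\nu/\rho$ is not lost afterwards.

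\subsection{Convergence analysis beyond the kernel phase}

The usual descent lemma is unavailable. Late in training, a constant fraction of the preactivations may sit at the kink of $\sigma$, and then the error of a one-step expansion is as large as its main term, however small the step. We therefore expand over windows of many steps.

Let $q_i(W):=-\ell'(y_if_i(W))/\sum_j\ell(y_jf_j(W))$, so that
\[
W_{t+1}-W_t=\eta\hR(W_t)\sum_iq_i(W_t)y_i\nabla f_i(W_t).
\]
Give step $t$ the \emph{duration} $\eta\hR(W_t)$, let $\tau_t$ be the total duration of the earlier steps, and let $W(\tau)$ be the piecewise linear path with $W(\tau_t)=W_t$. Write $t(u)=t$ for $u\in[\tau_t,\tau_{t+1})$, and abbreviate $\nu(W(\tau))$ and $\rho(W(\tau))$ to $\nu(\tau)$ and $\rho(\tau)$. Finally, define the averaged gradient
\[
G_{\tau,L}:=\frac1L\int_\tau^{\tau+L}\sum_iq_i(W(\tau))\,y_i\nabla f_i(W_{t(u)})\,du .
\]

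\begin{lemma}\label{lem:descent}
Let $\alpha\ge0$, $T\ge1$ and $J>0$. If every step meeting $[\alpha,\alpha+T+1]$ has duration at most $e^{-J}$, then
\[
\nu(\alpha+T)-\nu(\alpha)+1+\frac{64T}J\ \ge\
\max\Big\{\frac{(\|W(\alpha+T)-W(\alpha)\|_F-1)_+^2}{T},\ \ T\inf_{\tau,L}\|G_{\tau,L}\|_F^2\Big\},
\]
where the infimum is over $\tau\in[\alpha,\alpha+T]$ and $L\in[e^{-J},1]$.
\end{lemma}

The lemma is deterministic and assumes nothing about the arrangement of the inputs. A rescaled preactivation of size $h$ disturbs a window of length $L$ only if $h\le2L$, and then only by $h$. It therefore matters at few of the $J$ logarithmic scales between $e^{-J}$ and $1$, and a random scale has error rate $O(1/J)$. This pigeonholing over scales is borrowed from quantitative differentiation of Lipschitz functions.

Durations are at most $e^{-\nu}$, so $J$ grows with the margin. The accumulated error is then small, and homogeneity yields the following.

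\begin{lemma}\label{lem:margin}
Let $g\in(0,1]$. Suppose that $\rho(\alpha)\ge400/g^3$ and $\nu(\alpha)\ge g\rho(\alpha)+20\sqrt{\rho(\alpha)/g}$. Then for all $\tau\ge\alpha$,
\[
\nu(\tau)\ge g\rho(\tau)\qquad\text{and}\qquad\rho(\tau)\ge\rho(\alpha)+g(\tau-\alpha).
\]
If $\nu(\alpha)>0$ and $\nu(\alpha)^3\ge3200\rho(\alpha)^2$, the hypotheses hold with $g=\nu(\alpha)/(2\rho(\alpha))$, and hence $\nu(\tau)\ge\nu(\alpha)/2+g^2(\tau-\alpha)$.
\end{lemma}

Theorem~\ref{thm:erm} now follows in three steps.
\begin{enumerate}
\item By Lemma~\ref{lem:jt} and \eqref{eq:width}, Lemma~\ref{lem:margin} applies at step $t_0$. This gives (a).
\item Converting durations back into step counts gives (b).
\item Applying Lemma~\ref{lem:margin} at later and later times shows that $\nu/\rho$ converges. Lemma~\ref{lem:descent} then produces averaged gradients that are asymptotically parallel to the weights, which gives (c).
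\end{enumerate}

\section{Generalization}\label{sec:gen}

The next theorem compares the end of the kernel phase with all later iterates. Part (a) is essentially due to \citet{jt}, and is included for contrast.

\begin{theorem}\label{thm:gen}
Suppose Assumption~\ref{as:sep} holds.
\begin{enumerate}
\item[(a)] If $\sqrt m\ge C\gamma^{-4}\ln(n/\delta)$, then with probability $1-4\delta$,
\[
\err(W_{t_0})\le C\,\frac{\gamma^{-4}\ln^3n+\ln(1/\delta)}n .
\]
\item[(b)] Suppose the inputs lie almost surely within $\gamma^4/8192$ of a fixed $k$-dimensional subspace, as they always do for $k=d$. If \eqref{eq:width} holds, then with probability $1-6\delta$,
\[
\sup_{t\ge t_0}\err(W_t)\le C\,\frac{k\gamma^{-8}\ln^3n+\ln(1/\delta)}n .
\]
\end{enumerate}
\end{theorem}

Both parts follow from a margin bound, applied around $W_0$ in (a) and to the matrices $U_t$ in (b); see Appendix~\ref{app:gen}. The next section shows that the factor $k$ cannot be removed.

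\section{Forgetting}\label{sec:forget}

The random initial weights let the network sense the length of the part of an input that is orthogonal to the training set, and the kernel phase can rely on this. Gradient updates, however, stay in the span of the training set. As they accumulate, they drown out the initial weights, and a matrix of moderate norm hardly responds to a fresh random direction.

\begin{lemma}\label{lem:tail}
If $z$ is uniform on the unit sphere of a $d'$-dimensional subspace, then for any matrix $W\ne0$ and any $u>0$,
\[
P(\|Wz\|_2\ge u)\le\sqrt2\exp\Big(-\frac{d'u^2}{4\|W\|_F^2}\Big).
\]
\end{lemma}

Proofs for this section are in Appendix~\ref{app:forget}.

\subsection{Radial distributions}

Fix a law for a pair $(\phi,y)$, under which the angles $\phi$ of the two classes lie in disjoint compact subsets of $(0,\pi/2)$. The corresponding \emph{radial distribution} in dimension $d$ has inputs
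\[
x=\cos\phi\;e_1+\sin\phi\;z,
\]
where $z$ is independent of $(\phi,y)$ and uniform on the unit sphere of $e_1^\perp$. This is a spherically symmetric feature vector of length $\tan\phi$, with a bias coordinate appended and the result normalized. The label depends only on that length. Call the law \emph{nondegenerate} if
\[
\kappa:=\E\Big[\frac{y\cos\phi}{\sin^2\phi}\Big]\ne0 .
\]
Any two concentric spheres with equally likely labels are nondegenerate, since $\cos\phi/\sin^2\phi$ is strictly decreasing.

\begin{theorem}\label{thm:radial}
For every nondegenerate law there is a constant $K$ with the following property. If $n\ge K\ln(1/\delta)$, $d\ge Kn$ and $m\ge Kn^2$, then with probability $1-10\delta$:
\begin{enumerate}
\item[(a)] $\err(W_{t_0})\le K(\ln^3n+\ln(1/\delta))/n$;
\item[(b)] the training error is zero for all $t\ge t_0$;
\item[(c)] for all sufficiently large $t$, the network predicts the label $\operatorname{sign}(\kappa)$ on a set of test inputs of probability at least $1-2e^{-d/(Kn)}$.
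\end{enumerate}
\end{theorem}

Thus with balanced classes and $1\ll n\ll d$, the test error goes from nearly $0$ to nearly $1/2$. There is no upper limit on the width. The key step locates the value at $e_1$ of every stationary network of moderate norm.

\begin{lemma}\label{lem:radial}
Let $x_i=c_ie_1+r_iz_i$ with $c_i,r_i\in[r_0,1]$, $r_0>0$, and unit vectors $z_i\perp e_1$ whose Gram matrix $\Gamma$ satisfies $\|\Gamma-I\|_2\le\zeta\le1/2$. Define
\[
\Psi(A):=\frac1n\sum_i\frac{y_ic_i}{r_i^2}\,\sigma(1-y_ic_iA).
\]
If $U$ is stationary and $\|U\|_F\le M\sqrt n$, then $|\Psi(f(e_1;U))|\le10Mr_0^{-5}\zeta+M/\sqrt n$.
\end{lemma}

Since $\Psi$ is Lipschitz and nonincreasing, and $\Psi(0)\approx\kappa$, the value $f(e_1;U)$ has the sign of $\kappa$ and is bounded away from zero. By Lemma~\ref{lem:tail}, nearly all test inputs receive that sign.

\subsection{The two-cluster distribution}

For $p\in(0,1)$, define $\cD_p$ as follows. Draw $j$ uniformly from $\{1,2\}$, and $z$ uniformly from the unit sphere of $\{e_1,e_2\}^\perp$. Then
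\[
(x,y)=\begin{cases}
\big((e_j+z)/\sqrt2,\ (-1)^{j+1}\big)&\text{with probability }p,\\
\big(e_j,\ (-1)^j\big)&\text{with probability }1-p.
\end{cases}
\]
So there are two noisy clusters, and the normalized center of each carries the opposite label. The classes are balanced, the label is a function of the input, and Assumption~\ref{as:sep} holds with $\gamma=1/30$ (cf.\ Proposition~\ref{prop:sep}).

\begin{theorem}\label{thm:cluster}
Let $\cD=\cD_p$, $\epsilon\in(0,1)$, $k:=3(pn+\ln(1/\delta))$ and $\Lambda:=10\sqrt{m\ln(2/\epsilon)}$. Suppose that
\[
(1-p)n\ge2\ln(2/\delta),\qquad d\ge Ck\ln(2/\epsilon),\qquad\sqrt m\ge C(k+\ln n).
\]
With probability $1-11\delta$, we have $\err(W_{t_0})\le C(\ln^3n+\ln(1/\delta))/n$, the training error is zero for all $t\ge t_0$, and
\[
\err(W_t)\ge p(1-\epsilon)\qquad\text{whenever}\quad\hR(W_t)\le e^{-\Lambda}.
\]
The last condition holds for every $t\ge e^{4\Lambda}/\eta$.
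\end{theorem}

With $p=1-\epsilon$, the test error rises from $\widetilde O(1/n)$ to at least $1-2\epsilon$. Taking instead $\epsilon=1/2$ and $p=\min\{1/2,cd/n\}$, and comparing with Theorem~\ref{thm:gen}(b), determines the worst case up to logarithmic factors.

\begin{corollary}\label{cor:rate}
Let $n,d\ge C$ and $\sqrt m\ge C(d+\ln n)$. On every distribution satisfying Assumption~\ref{as:sep} with $\gamma=1/30$, with probability $0.99$,
\[
\limsup_{t\to\infty}\err(W_t)\le Cd\ln^3(n)/n .
\]
On some such distribution, with probability $0.99$,
\[
\liminf_{t\to\infty}\err(W_t)\ge c\min\{1,d/n\}.
\]
\end{corollary}

\begin{remark}
To reach training risk $\epsilon$, Lemma~\ref{lem:jt} asks for width of order $\ln^2(1/\epsilon)$. Once \eqref{eq:width} holds, this term is unnecessary for optimization. It is necessary for generalization, with exactly this exponent: in Theorem~\ref{thm:cluster}, risk $e^{-c\sqrt m}$ comes with a small test error and risk $e^{-C\sqrt m}$ with a large one.
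\end{remark}

\subsection{Deep networks and maximum-margin networks}

Forgetting is not caused by fixing the second layer. Consider $x\mapsto A_L\sigma(\cdots\sigma(A_1x))$, with any depth and any widths.

\begin{proposition}\label{prop:deep}
Take a sample from $\cD_p$ that contains both $e_1$ and $e_2$, and let $\mathcal E(g):=p\big(1-\sqrt2e^{-(d-2)g^2/4}\big)$.
\begin{enumerate}
\item[(a)] If all training margins are at least $g\prod_l\|A_l\|_F>0$, then the test error is at least $\mathcal E(g)$.
\item[(b)] Train all layers by Clarke subgradient flow on $\hR$, for all $t\ge0$. Let $P_S$ project onto the span of the sample. If at some time
\[
g:=\frac{\ln(1/\hR)-\ln n-3}{\|A_1P_S\|_F\prod_{l\ge2}\|A_l\|_F}>0,
\]
then the limit inferior of the test error is at least $\mathcal E(g)$.
\end{enumerate}
\end{proposition}

The number $g$ in (b) involves only the restriction of the network to the span of the sample. Part (a) also reverses the comparison of \citet{wei}. In the setting of Theorem~\ref{thm:cluster}, the matrix $U_{t_0}$ shows that the globally maximum-margin two-layer network has $g\ge c/\sqrt k$. That network therefore needs $\Omega(d)$ examples to get error $1/10$ on $\cD_{1/2}$, whereas the kernel phase needs $O(1)$.

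\section{On separability}\label{sec:sep}

The distributions above are easy for the NTK. The proof is in Appendix~\ref{app:sep}.

\begin{proposition}\label{prop:sep}
Every radial distribution satisfies Assumption~\ref{as:sep} with a margin that depends only on the law of $(\phi,y)$. Every $\cD_p$ satisfies it with $\gamma=1/30$.
\end{proposition}

Together with Proposition~\ref{prop:deep}(a), this shows that a constant NTK margin does not imply that any accurate network has a constant normalized margin.

\begin{remark}\label{rem:tel}
The gradient flow theorem in \citet[Section 2.2]{telgarsky} asserts that, with both layers trained, an NTK margin $\gamma$ gives normalized margin $\Omega(\gamma^2)$ and dimension-free test error at all late times. Its assumption admits separators that use only the first layer. Our separator for $\cD_{1/2}$ depends only on the direction of $w$, and so meets that assumption with a constant margin. For large $n$ and $d$, Proposition~\ref{prop:deep}(a) makes the two conclusions incompatible. As stated in the arXiv version, that theorem thus needs a factor depending on $d$ or a stronger assumption. Nothing here relies on it.
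\end{remark}

\section{Open problems}\label{sec:open}

Corollary~\ref{cor:rate} is tight in $n$ and $d$ up to logarithms, but we have not determined the dependence on $\gamma$. Theorem~\ref{thm:erm} needs width of order $k^2$ to control the discretization, and we do not know if polylogarithmic width is enough with a constant step size. Theorem~\ref{thm:radial} gives no bound on the time at which forgetting occurs. Finally, our examples do not cover features that are first normalized and then given a bias coordinate of constant size. It would be useful to know whether that preprocessing restores a dimension-free guarantee at all times.

\appendix

\section{Omitted proofs from Section~\ref{sec:erm}}\label{app:erm}

We first collect some elementary facts. Since $0\le-\ell'\le\min\{1,\ell\}$, we have $\sum_iq_i\le1$ and $\|W_{t+1}-W_t\|_F\le1$. The path satisfies $\|\dot W\|_F\le1$ and $\|\dot w_s\|_2\le1/\sqrt m$. It is defined for all $\tau\ge0$: if $\tau_t$ were bounded, then $W_t$ would be bounded and the durations would be bounded below.

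As a function of the margins $z_i=y_if_i(W)$, the quantity $\nu$ has gradient $(q_i)_i$. Hence $\nu$ is $1$-Lipschitz in $W$ and in $\tau$. Both $\ln\ell$ and $\ln(-\ell')$ are $1$-Lipschitz. So if every margin changes by at most $L\le1$, the new weights $q'$ satisfy
\begin{equation}\label{eq:q}
e^{-2L}\le q_i'/q_i\le e^{2L},\qquad\|q'-q\|_1\le e^{2L}-1\le7L .
\end{equation}

\begin{lemma}\label{lem:euler}
Let $b=\max_i\|W^\circ x_i\|_2$.
\begin{enumerate}
\item[(i)] $\nu(W)\le\rho(W)$ for all $W$.
\item[(ii)] If $\nu(W)\ge-1$, then $\min_iz_i\ge\nu(W)+b+2$ and $\sum_iq_iz_i\ge\nu(W)+b+1$.
\item[(iii)] $\rho(\tau)\dot\rho(\tau)\ge\nu(\tau)$ for almost every $\tau$ with $\nu(\tau)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\ge0$ we have $e^{-u}/2\le\ell(u)\le e^{-u}$. By \eqref{eq:basic}, $z_i\le\rho+b$, so $\hR\ge e^{-\rho-b}/2$, which gives (i).

For (ii), we have $\ell(z_i)\le n\hR=e^{-\nu-b-3}<\ln2$. Thus $z_i>0$, and then $z_i\ge\nu+b+3-\ln2$. With $z=\min_iz_i$, the bound $-\ell'(u)/\ell(u)\ge1/(1+e^{-u})$ gives $\sum_iq_i\ge1-e^{-z}$. Hence $\sum_iq_iz_i\ge z-ze^{-z}\ge z-1$.

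For (iii), let $t=t(\tau)$, so that $\nu_t\ge\nu(\tau)-1$. The difference $W(\tau)-W_t$ is a nonnegative multiple of $\dot W$, and $|\ip{\nabla f_i(W_t)}{W^\circ}|\le b$. By \eqref{eq:basic} and (ii),
\[
\rho\dot\rho=\ip{\dot W}{W(\tau)-W^\circ}\ge\sum_iq_i(W_t)y_if_i(W_t)-b\ge\nu_t+1\ge\nu(\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $h_{si}(\tau)=\sqrt m\ip{w_s(\tau)}{x_i}$. These functions are $1$-Lipschitz, and $f_i=\frac1m\sum_sa_s\sigma(h_{si})$.

Fix $\tau\in[\alpha,\alpha+T]$ and $L\in[e^{-J},1]$. Put $q_i=q_i(W(\tau))$, $G=G_{\tau,L}$ and $D=(W(\tau+L)-W(\tau))/L$. For $u\in[\tau,\tau+L]$, the iterate $W_{t(u)}$ lies on the path at a time in $[\tau-L,\tau+L]$. By \eqref{eq:q}, $\|D-G\|_F\le7L$. Both matrices have norm at most $1$, so
\begin{equation}\label{eq:GD}
\ip GD\ge\max\{\|D\|_F^2,\|G\|_F^2\}-7L .
\end{equation}
By \eqref{eq:q} and the mean value theorem in the margins,
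\begin{equation}\label{eq:mvt}
\nu(\tau+L)-\nu(\tau)\ge\sum_iq_iy_i\big(f_i(W(\tau+L))-f_i(W(\tau))\big)-7L^2 .
\end{equation}

Let $\theta_{si}\in[0,1]$ be the average of $\one[\ip{w_{s,t(u)}}{x_i}>0]$ over $u\in[\tau,\tau+L]$. Row $s$ of $G$ is
\begin{equation}\label{eq:rows}
\frac{a_s}{\sqrt m}\sum_iq_i\theta_{si}y_ix_i .
\end{equation}
Therefore the sum in \eqref{eq:mvt} equals
\[
L\ip GD+\frac1m\sum_{s,i}q_iy_ia_s\Big[\sigma(h)-\theta_{si}h\Big]_{h=h_{si}(\tau)}^{h=h_{si}(\tau+L)} .
\]
At either endpoint, $|\sigma(h)-\theta_{si}h|\le|h|$. If $|h|>2L$, then $h_{si}$ keeps one sign on $[\tau-L,\tau+L]$, and the expression vanishes. Define
\[
E_L(\tau):=\frac1m\sum_{s,i}q_i(W(\tau))\,\frac{|h_{si}(\tau)|}L\,\one\big[|h_{si}(\tau)|\le2L\big].
\]
Using $q_i\le8q_i(W(\tau+L))$ together with \eqref{eq:GD} and \eqref{eq:mvt},
\[
\frac{\nu(\tau+L)-\nu(\tau)}L\ge\max\{\|D\|_F^2,\|G\|_F^2\}-14L-E_L(\tau)-8E_L(\tau+L).
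\]

Integrate over $\tau\in[\alpha,\alpha+T]$. The left side becomes $\frac1L\int_0^L(\nu(\alpha+T+u)-\nu(\alpha+u))\,du$, which is within $1$ of $\nu(\alpha+T)-\nu(\alpha)$. In the same way, $\int D\,d\tau$ is within $1$ of $W(\alpha+T)-W(\alpha)$. By Jensen's inequality, the integral of the maximum is at least the right side in the lemma. The error terms total at most
\[
14LT+9\int_\alpha^{\alpha+T+1}E_L(\tau)\,d\tau .
\]

Finally, draw $L$ with density $1/(JL)$ on $[e^{-J},1]$. Then $\E L\le1/J$, and for any $h\ne0$,
\[
\E\Big[\frac{|h|}L\one[|h|\le2L]\Big]\le\frac{|h|}J\int_{|h|/2}^\infty\frac{dL}{L^2}=\frac2J .
\]
So $\E E_L(\tau)\le2/J$, and the expected error is at most $(14T+18(T+1))/J\le64T/J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $F(r)=gr+20\sqrt{r/g}$, which is concave. Put
\[
r=\rho(\alpha),\qquad\varepsilon=1/\sqrt{gr}\le g/20,\qquad T=\varepsilon r=1/(g\varepsilon)\ge20 .
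\]
Then $\nu(\alpha)\ge F(r)=(g+20\varepsilon)r$ and $F'(r)=g+10\varepsilon$. We prove the conclusions on $[\alpha,\alpha+T]$ and the hypotheses at time $\alpha+T$. Induction then covers all later times.

On $[\alpha,\alpha+T]$, Lipschitz continuity and Lemma~\ref{lem:euler}(iii) give
\[
\dot\rho\ge\frac\nu\rho\ge\frac{g+19\varepsilon}{1+\varepsilon}\ge g+17\varepsilon .
\]
This proves the conclusions there, and shows that $v:=(\rho(\alpha+T)-r)/T$ lies in $[g+17\varepsilon,1]$.

A step meeting $[\alpha,\alpha+T+1]$ starts at an iterate with $\nu_t\ge\nu(\alpha)-T-2\ge gr$, and its duration is at most $e^{-\nu_t}$. So Lemma~\ref{lem:descent} applies with $J=gr=\varepsilon^{-2}$, and gives
\[
\nu(\alpha+T)-\nu(\alpha)\ge v^2T-3-64T\varepsilon^2\ge vT\,(v-3\varepsilon-3.2\varepsilon)\ge vT\,F'(r).
\]
The middle inequality uses $1/(vT)\le\varepsilon$ and $\varepsilon/v\le1/20$. By concavity, $\nu(\alpha+T)\ge F(\rho(\alpha+T))$, as required.

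For the last claim, $g\le1/2$ by Lemma~\ref{lem:euler}(i). Moreover $g^3r=\nu(\alpha)^3/(8r^2)\ge400$, and hence $F(r)\le2gr=\nu(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Take $\epsilon=e^{-\omega}$ in Lemma~\ref{lem:jt}. Whenever $\sqrt m\ge C\gamma^{-4}\ln(n/\delta)$, we have $\lambda\le8\omega/\gamma=\gamma^3\sqrt m/64$, so the lemma applies. With probability $1-3\delta$,
\begin{equation}\label{eq:exit}
t_0\le me^\omega/\eta,\qquad\max_s\|w_{s,t_0}-w_{s,0}\|_2\le\gamma^2/16 .
\end{equation}
A standard Gaussian vector in $\R^N$ has norm above $2\sqrt N$ with probability at most $e^{-N/2}$. So, except with probability $(n+1)e^{-m/2}\le\delta$, we have $\|W_0-W^\circ\|_F\le2\sqrt{mk}$ and $\max_i\|W^\circ x_i\|_2\le\omega/8$. Then
\[
B\le\omega/3,\qquad\nu_{t_0}\ge2\omega/3,\qquad\rho(W_{t_0})\le3\sqrt{mk}.
\]

\emph{Part (a).} By \eqref{eq:width}, $\nu_{t_0}^3\ge3200\rho(W_{t_0})^2$. Lemma~\ref{lem:margin} applies at time $\tau_{t_0}$ with $g\ge\omega/(9\sqrt{mk})=1/R$. For $t\ge t_0$, it gives $\|U_t\|_F\le R$ and
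\begin{equation}\label{eq:growth}
\nu_t\ge\omega/3+(\tau_t-\tau_{t_0})/R^2 .
\end{equation}
The two margin bounds follow from Lemma~\ref{lem:euler}(ii) and \eqref{eq:basic}.

\emph{Part (b).} Let $t_1\ge t_0$ be the first step with $\nu_{t_1}\ge2\Lambda$. Each step in $[t_0,t_1)$ has duration at least $\eta e^{-2\Lambda-B}$. Since $\Lambda\ge\sqrt m\ge1600R^2$, the bounds \eqref{eq:exit} and \eqref{eq:growth} give
\[
t_1\le t_0+1+2\Lambda R^2e^{2\Lambda+B}/\eta\le e^{4\Lambda}/\eta .
\]
At step $t_1$ we have $\nu^3/\rho^2\ge2\Lambda/R^2\ge3200$. By Lemma~\ref{lem:margin}, $\nu_t\ge\Lambda$ for all $t\ge t_1$.

\emph{Part (c).} We have $\rho(\tau)\to\infty$. So for any $g$ with $0<g<\limsup\nu/\rho$, the hypotheses of Lemma~\ref{lem:margin} hold at some time, and then $\liminf\nu/\rho\ge g$. Thus $\nu/\rho$ converges to some $g_*\in(0,1]$.

Let $U$ be the limit of $(W(\alpha_j)-W^\circ)/\nu(\alpha_j)$ along times $\alpha_j\to\infty$. Then $\|U\|_F=1/g_*$ and $y_if_i(U)\ge1$. Fix $\xi>0$, and put $T_j=\xi\rho(\alpha_j)$ and $v_j=(\rho(\alpha_j+T_j)-\rho(\alpha_j))/T_j\in[1/R,1]$. Then
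\[
\nu(\alpha_j+T_j)-\nu(\alpha_j)=(g_*v_j+o(1))T_j .
\]
Apply Lemma~\ref{lem:descent} with $J\to\infty$. Its first bound gives $v_j^2\le g_*v_j+o(1)$, so $v_j\le g_*+o(1)$. Its second bound then gives $\tau_j'\in[\alpha_j,\alpha_j+T_j]$ and $L_j\le1$ with $\|G_{\tau_j',L_j}\|_F\le g_*+o(1)$. A diagonal argument lets $\xi$ tend to $0$ with $j$, and then $W(\tau_j')/\nu(\tau_j')\to U$ as well.

Pass to a subsequence on which the coefficients $q_i$ and $\theta_{si}$ in \eqref{eq:rows} converge, and call the limiting matrix $G$. All margins diverge, so $\sum_iq_i=1$ in the limit. If $\ip{u_s}{x_i}\ne0$, then $|h_{si}(\tau_j')|\to\infty$, so $\theta_{si}=\one[\ip{u_s}{x_i}>0]$. Consequently
\[
1\le\sum_iq_iy_if_i(U)=\ip GU\le\|G\|_F\|U\|_F\le1 .
\]
Equality forces $U=G/g_*^2$, and $y_if_i(U)=1$ whenever $q_i>0$. This is \eqref{eq:kkt} with $\beta_{si}=q_i\theta_{si}/(g_*^2\sqrt m)$.
\end{proof}

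\section{Omitted proofs from Section~\ref{sec:gen}}\label{app:gen}

We use the following case of \citet[Theorem 1]{sst}. It is obtained from a loss with values in $[0,1]$ and second derivative $O(\theta^{-2})$, equal to $1$ at margins below $\theta/2$ and to $0$ at margins above $\theta$. The fixed function $f_0$ is absorbed into the loss.

\begin{lemma}\label{lem:sst}
Fix a function $f_0$, a number $\theta>0$, and a class $\mathcal G$ such that $\E_\varepsilon\sup_{h\in\mathcal G}|\sum_{i\le n}\varepsilon_ih(x_i)|\le Q\sqrt n$ for all unit vectors $x_1,\dots,x_n$, where the $\varepsilon_i$ are uniform signs. With probability $1-\delta$, every $f\in f_0+\mathcal G$ with $\min_iy_if(x_i)\ge\theta$ satisfies
\[
P_\cD\big(yf(x)\le\theta/2\big)\le C\,\frac{(Q/\theta)^2\ln^3n+\ln(1/\delta)}n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
For (a), condition on the initialization and let $f_0=f(\cdot;W_0)$. Let $\mathcal G$ consist of the functions $f(\cdot;W)-f_0$ with $\max_s\|w_s-w_{s,0}\|_2\le\gamma^2/16$. The contraction inequality, applied to each unit, gives $Q=\gamma^2\sqrt m/8$. On the event \eqref{eq:exit}, $f(\cdot;W_{t_0})\in f_0+\mathcal G$, and its margins are at least $\omega-\ln(2n)\ge\omega/2=:\theta$. Since $Q/\theta=128/\gamma^2$, Lemma~\ref{lem:sst} gives the claim.

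For (b), let $f_0=0$, $\theta=1$ and $\mathcal G=\{f(\cdot;U):\|U\|_F\le R\}$. Since $\sum_s\|u_s\|_2/\sqrt m\le R$, homogeneity and contraction give $Q=2R$. By Theorem~\ref{thm:erm}(a), Lemma~\ref{lem:sst} applies to all $U_t$ with $t\ge t_0$ at once. If $yf(x;U_t)>1/2$ and $\|W^\circ x\|_2\le\omega/8$, then
\[
yf(x;W_t)\ge\nu_t/2-\omega/8>0 .
\]
For almost every $x$, the condition on $W^\circ x$ fails with probability at most $e^{-m/2}$ over $W_0$. By Markov's inequality, with probability $1-\delta$ it fails only on a set of $\cD$-measure at most $e^{-m/2}/\delta\le1/n$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:forget}}\label{app:forget}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
A standard Gaussian vector in the subspace can be written as $\chi z$, with $\chi$ independent of $z$ and $\E\chi^{2l}\ge(d')^l$. So for a unit vector $w$, the even moments of $\sqrt{d'}\ip wz$ are at most those of a standard Gaussian, and $\E\exp(d'\ip wz^2/4)\le\sqrt2$. The ratio $\|Wz\|_2^2/\|W\|_F^2$ is a convex combination of such terms $\ip wz^2$. Jensen's and Markov's inequalities finish the proof.
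\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radial}]
Divide all $u_s$ and $\beta_{si}$ by $\sqrt m$, so that $f(x;U)=\sum_sa_s\sigma(\ip{u_s}x)$ and $\sum_s\|u_s\|_2\le M\sqrt n$. Let $A=f(e_1;U)$ and $b_s=\ip{u_s}{e_1}$. By \eqref{eq:kkt},
\begin{equation}\label{eq:pre}
b_s=a_s\sum_iy_ic_i\beta_{si},\qquad
\ip{u_s}{x_i}=c_ib_s+a_sy_ir_i^2\beta_{si}+\xi_{si},
\end{equation}
where $\xi_{si}=a_sr_i\sum_j(\Gamma-I)_{ij}y_jr_j\beta_{sj}$. Since $\|u_s\|_2^2\ge\frac12\sum_jr_j^2\beta_{sj}^2$, we have $\sum_i\xi_{si}^2\le2\zeta^2\|u_s\|_2^2$. Hence $\sum_{s,i}|\xi_{si}|\le2M\zeta n$.

We next bound
\[
\Delta_{si}:=y_ia_s\big(\sigma(\ip{u_s}{x_i})-\sigma(c_ib_s)\big)-r_i^2\beta_{si}.
\]
\begin{itemize}
\item Suppose $b_s\ge0$. If $\beta_{si}>0$, both arguments of $\sigma$ are nonnegative, so $|\Delta_{si}|=|\xi_{si}|$. If $\beta_{si}=0$, then $|\Delta_{si}|\le|\xi_{si}|$ because $\sigma$ is $1$-Lipschitz.
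\item Suppose $b_s<0$. If $y_i=-a_s$ and $\beta_{si}>0$, then $\ip{u_s}{x_i}\ge0$ and \eqref{eq:pre} give $\beta_{si}\le|\xi_{si}|/r_0^2$. The formula for $b_s$ gives $r_0\sum_{y_i=a_s}\beta_{si}\le\sum_{y_i=-a_s}\beta_{si}$. So $\sum_i\beta_{si}\le2r_0^{-3}\sum_i|\xi_{si}|$. Also $|\Delta_{si}|\le2\beta_{si}+|\xi_{si}|$.
\end{itemize}
In both cases $\sum_i|\Delta_{si}|\le5r_0^{-3}\sum_i|\xi_{si}|$.

Let $\beta_i=\sum_s\beta_{si}$ and $\Delta_i=\sum_s\Delta_{si}$. Then $\frac1n\sum_i|\Delta_i|\le10Mr_0^{-3}\zeta$, and
\[
y_if_i(U)=y_ic_iA+r_i^2\beta_i+\Delta_i .
\]
The left side is at least $1$, with equality if $\beta_i>0$. Therefore $r_i^2\beta_i=\sigma(1-y_ic_iA-\Delta_i)$. It follows that $\Psi(A)$ is within $10Mr_0^{-5}\zeta$ of
\[
\frac1n\sum_iy_ic_i\beta_i=\frac1n\sum_sa_sb_s,
\]
whose absolute value is at most $M/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
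Take $\gamma$ from Proposition~\ref{prop:sep}, and let $r_0>0$ be an almost sure lower bound on $\cos\phi$ and $\sin\phi$. Apply Theorem~\ref{thm:gen}(a), and Theorem~\ref{thm:erm} with $S=\operatorname{span}(e_1,x_1,\dots,x_n)$ and $k=n+1$. This proves (a) and (b), and gives $\|U_t\|_F\le M\sqrt n$ for $t\ge t_0$, where $M=C/\gamma^4$.

By Hoeffding's inequality, $|\Psi(0)-\kappa|\le|\kappa|/2$ with probability $1-\delta$. The Gram matrix of $n\le d-1$ independent uniform unit vectors in $\R^{d-1}$ satisfies $\|\Gamma-I\|_2\le C\sqrt{n/d}$ with probability $1-2e^{-n}\ge1-\delta$ \citep[Theorem 5.58]{vershynin}. For large $K$, Theorem~\ref{thm:erm}(c) and Lemma~\ref{lem:radial} then give $|\Psi(f(e_1;U))|\le|\kappa|/4$ at every limit point $U$ of $(U_t)$. The function $\Psi$ is nonincreasing and $r_0^{-2}$-Lipschitz, so
\[
\operatorname{sign}(\kappa)f(e_1;U)\ge r_0^2|\kappa|/4 .
\]

The sequence $(U_t)$ is bounded, $W^\circ e_1=0$, and $\nu_t\to\infty$. Hence for all large $t$,
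\[
\operatorname{sign}(\kappa)f(e_1;W_t)\ge r_0^2|\kappa|\nu_t/8,\qquad\|W_t\|_F\le2M\sqrt n\,\nu_t .
\]
For a test input, \eqref{eq:basic} gives $|f(x;W_t)-\cos\phi\,f(e_1;W_t)|\le\|W_tz\|_2$. So the prediction is $\operatorname{sign}(\kappa)$ unless $\|W_tz\|_2\ge r_0^3|\kappa|\nu_t/8$. By Lemma~\ref{lem:tail}, this has probability at most $2e^{-d/(Kn)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
The bound at $t_0$ is Theorem~\ref{thm:gen}(a) with $\gamma=1/30$. Each of the following events has probability at least $1-\delta$.
\begin{itemize}
\item The sample contains $e_1$ and $e_2$, since each is missed with probability at most $e^{-(1-p)n/2}$.
\item The number $N$ of noisy examples is at most $2pn+\ln(1/\delta)$, since $\E e^N\le e^{2pn}$. The span $S$ of the sample then has dimension at most $N+2\le k$.
\item $\|W_0\|_F\le2\sqrt{md}$.
\end{itemize}
Apply Theorem~\ref{thm:erm} with this $S$. It gives zero training error from $t_0$ on, and $\hR(W_t)\le e^{-\Lambda}$ for $t\ge e^{4\Lambda}/\eta$.

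Now let $t$ be any step with $\hR(W_t)\le e^{-\Lambda}$. Then $t\ge t_0$ and $\nu_t\ge\Lambda-B\ge8\sqrt{m\ln(2/\epsilon)}$. The rows of $U_t$ lie in $S$ and those of $W^\circ$ in $S^\perp$, so
\[
\frac{\|W_t\|_F^2}{(d-2)\nu_t^2}\le\frac{4md}{(d-2)\nu_t^2}+\frac{R^2}{d-2}\le\frac1{4\ln(2/\epsilon)} .
\]
By Lemma~\ref{lem:tail}, $\|W_tz\|_2<\nu_t$ with probability at least $1-\epsilon$ over a fresh $z$. The training point $e_j$ has margin at least $\nu_t$. For such $z$, \eqref{eq:basic} and homogeneity show that $(e_j+z)/\sqrt2$ receives the label of $e_j$, which is wrong.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
The outputs at $e_j+z$ and $e_j$ differ by at most $\|A_1z\|_2\prod_{l\ge2}\|A_l\|_F$. So the noisy point is misclassified unless $\|A_1z\|_2\ge g\|A_1\|_F$, and Lemma~\ref{lem:tail} gives (a).

For (b) we follow \citet{lyuli}. Let $\nu=\ln(1/\hR)-\ln n-3$, $\rho_1=\|A_1P_S\|_F$, and $\rho_l=\|A_l\|_F$ for $l\ge2$. Along the flow, $\frac d{dt}\hR=-\sum_l\|\dot A_l\|_F^2$ almost everywhere \citep{davis}, so $\nu$ is nondecreasing. The matrix $A_1(I-P_S)$ is constant. Once $\nu>0$, homogeneity in each layer and Lemma~\ref{lem:euler}(ii) with $b=0$ give
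\[
\rho_l\dot\rho_l=\hR\sum_iq_iz_i\ge\hR\,\nu\qquad\text{for every }l .
\]
Hence
\[
\frac{\dot\nu}\nu\ge\sum_l\frac{\dot\rho_l^2}{\hR\,\nu}\ge\sum_l\frac{\dot\rho_l}{\rho_l},
\]
and $\nu/\prod_l\rho_l$ stays at least $g$.

All $\rho_l^2$ grow at the same rate. If they were bounded, $\hR$ would be bounded below, and so would that rate. Thus $\rho_1\to\infty$ and $\|A_1\|_F/\rho_1\to1$. Since all margins are at least $\nu$, part (a) finishes the proof.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:sep}}\label{app:sep}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $\bar v(w)=\psi(w_1)e_1$, where $w_1$ is the first coordinate of $w$. If $x$ makes angle $\phi$ with $e_1$, the expectation in Assumption~\ref{as:sep} is
\[
H_\psi(\phi):=\cos\phi\;\E\big[\psi(w_1)\one[\ip wx>0]\big],
\]
which does not depend on $d$.

For a radial distribution, first let $\psi$ be the Hermite polynomial $\mathrm{He}_l$ of odd degree $l$. Then $H_\psi(\phi)=\cos^{l+1}\phi\cdot\mathrm{He}_{l-1}(0)/\sqrt{2\pi}$, and the coefficient is nonzero. So polynomials $\psi$ yield every polynomial in $\cos^2\phi$ without a constant term. The label is a continuous function on a compact set of angles where $\cos\phi>0$. By the Weierstrass theorem, some polynomial $\psi$ has $|H_\psi(\phi)-y|\le1/4$ almost surely. Truncate $\psi$ at a level $M$ large enough to change $H_\psi$ by at most $1/4$, and divide by $M$. The resulting margin is at least $1/(2M)$.

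For $\cD_p$, let $\psi(u)=\one[u<0]-1/10$. Since $P(w_1<0<\ip wx)=\phi/(2\pi)$,
\[
H_\psi(\phi)=\cos\phi\,\Big(\frac\phi{2\pi}-\frac1{20}\Big).
\]
This equals $-1/20$ at $\phi=0$, equals $3/(40\sqrt2)$ at $\phi=\pi/4$, and vanishes at $\phi=\pi/2$. Therefore $\bar v(w)=(\psi(w_1)e_1-\psi(w_2)e_2)/\sqrt2$ has margin $\min\{1/(20\sqrt2),3/80\}\ge1/30$.
\end{proof}

\end{document}
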